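# The Traveling Repairman Without a Map: Constant Guarantees for Local Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent must visit $n$ targets in an unknown metric space. At each point that it visits, it learns the distances from that point to all the targets. We show that a stochastic policy with this information achieves an expected total waiting time within a constant factor of the full-information optimum. The same holds, with one absolute constant, for every $\ell_p$ norm and every ordered norm of the arrival times. In contrast, the best deterministic ratio for the $\ell_p$ norm is $\Theta(n^{1/(p+1)})$. For general symmetric norms we give a single policy with ratio $O(\log\log n)$, and we prove a lower bound of $\Omega(\log\log n/\log\log\log n)$.

## 1 Introduction

A courier in an unfamiliar city can usually tell how far each address is from where she stands. It is harder for her to tell how the addresses lie relative to one another. A hundred customers who are all a mile away may share one building or be scattered around town, and a good route depends on which is the case.

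Kalyanasundaram and Pruhs (1994) asked whether an agent that discovers a graph by walking in it can find a tour of length within a constant factor of the optimum. Baligács, Coester and Zbysiński (2026) recently proved that it can. The length of a tour, however, says little about how long a typical customer waits. Minimizing the sum of the arrival times is the *traveling repairman*, or *minimum latency*, problem. The $\ell_p$ norms of the arrival times interpolate between the two objectives.

In this work, we settle the constant-factor question for these objectives. We use the **local policies** of Zahavy, Hasidim, Kaplan and Mansour (2020), which observe the distance from the current state to every target. This is the information used by the Nearest Neighbor heuristic, and it is the Kalyanasundaram–Pruhs model on a complete graph with metric weights. Zahavy et al. studied the discounted reward $\sum_v\gamma^{t_v}$, where $t_v$ is the arrival time at $v$. They showed that a jump to a random target helps, because it tends to land in a large cluster, but that every local policy still loses a polynomial factor. They also remarked that a latency-type objective appears as $\gamma\to1$, without analyzing it. We know of no earlier guarantee for latency in this model.

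Our policy builds on their random jump and on their Random Ascent, which visits targets in order of distance from a random pivot. We restrict each step of the ascent to a cone, which bounds its length. We also turn *every* step into a random jump, drawn from a group of targets whose size is proportional to the cost of the step. As a result, a few misleading targets cannot divert the agent far.

**Our results:** Our main result is a stochastic local policy with a constant competitive ratio for the traveling repairman problem in every metric space. The same constant works for all $\ell_p$ norms and all ordered norms (Theorem 4). The main ingredient is a constant guarantee for prize-collecting tours (Theorem 3).

Randomness is necessary. The optimal deterministic ratio is $\Theta(n^{1/(p+1)})$, which is $\Theta(\sqrt n)$ for latency (Theorems 1 and 2). Some restriction on the norm is also necessary. For general symmetric norms, the optimal ratio lies between $\Omega(\log\log n/\log\log\log n)$ and $O(\log\log n)$ (Theorems 5 and 6).

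## 2 Problem formulation

An instance is a finite metric space with distance $d$, consisting of a start $s$ and $n$ targets. Moving from $x$ to $y$ takes time $d(x,y)$. We write $d(z,S)=\min_{v\in S}d(z,v)$, and $\mathrm{MST}(X)$ for the weight of a minimum spanning tree of $X\cup\{s\}$. Logarithms are in base 2.

**Definition 1 (Local policy).** A local policy knows the names of the targets. At each point $x$ that it visits, including $s$, it observes $d(x,\cdot)$. It chooses its next point, possibly at random, from its observations so far.

Let $t_v$ be the time of the first visit to $v$, and let $t_{(1)}\ge\dots\ge t_{(n)}$ be these times in sorted order. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Definition 2 (OPT).** Given a symmetric norm, OPT is the minimum of $\|t\|$ over all routes from $s$. A policy has ratio $c$ if $\mathbb E\|t\|\le c\cdot\mathrm{OPT}$ on every instance. The instance is fixed before the policy makes its random choices.

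**Definition 3 (Lorentz norms).** For $1\le p<\infty$ and $w_1\ge\dots\ge w_n\ge0$ with $w_1>0$, let
$$\|t\|_{w,p}=\Big(\sum_k w_k\,t_{(k)}^p\Big)^{1/p}.$$

Taking $w\equiv1$ gives the $\ell_p$ norms. Taking $p=1$ gives the ordered norms, such as $\mathrm{Top}_k(t)=t_{(1)}+\dots+t_{(k)}$. Put $\varphi(k)=w_1+\dots+w_k$ and $u(\tau)=|\{v:t_v>\tau\}|$. Then
$$\|t\|_{w,p}^p=\int_0^\infty\varphi(u(\tau))\,d(\tau^p).\tag{1}$$

Throughout, $L_0=\min_v d(s,v)$, where $v$ ranges over the targets, and $L_i=2^iL_0$.

## 3 Growing Balls

We begin with deterministic policies. There is a deterministic local policy that visits any given set $W$ of targets and returns to $s$ in time $O(\mathrm{MST}(W))$. This is the complete-graph case of the result of Baligács, Coester and Zbysiński (2026). It also follows from Corollary 1 below, whose proof does not use this section.

The Growing Balls policy applies this routine, for $i=0,1,\dots$, to the set $W_i$ of targets within distance $r_i=2^{(p+1)i}L_0$ of $s$.

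**Theorem 1 (Growing Balls Performance).** For the $\ell_p$ norm, Growing Balls has ratio $O(n^{1/(p+1)})$, with a constant independent of $p$.

*Proof.* Shortcut an optimal route to $W_i$, and let $\theta\ge\mathrm{MST}(W_i)$ be the length of the resulting path. Its steps have length at most $2r_i$, so it reaches at least $\theta/(4r_i)$ targets at time $\theta/2$ or later. Shortcutting does not increase arrival times. Hence $\mathrm{OPT}^p\ge(\theta/2)^p\,\theta/(4r_i)$, which gives
$$\mathrm{MST}(W_i)\le4\,(r_i\,\mathrm{OPT}^p)^{1/(p+1)}.$$
These bounds double from one round to the next. Therefore $t_v\le C\,(d(s,v)\,\mathrm{OPT}^p)^{1/(p+1)}$ for an absolute constant $C$. By Hölder's inequality and $\sum_v d(s,v)^p\le\mathrm{OPT}^p$,
$$\sum_v t_v^p\le C^p\,\mathrm{OPT}^{p^2/(p+1)}\sum_v d(s,v)^{p/(p+1)}\le C^p\,n^{p/(p+1)}\,\mathrm{OPT}^p.\qquad\blacksquare$$

## 4 Impossibility for Deterministic Policies

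The hidden clique construction of Zahavy et al., with different sizes, shows that Theorem 1 is tight.

**Theorem 2 (Impossibility for Deterministic Local Policies).** For $n\ge4$, every deterministic local policy has ratio at least $\lfloor n^{1/(p+1)}\rfloor/12$ for the $\ell_p$ norm.

*Proof.* Let $k=\lfloor n^{1/(p+1)}\rfloor\le n/2$. Run the policy on the metric in which all distances are 1, and call the first $k$ targets that it visits decoys. Now reduce the distances among the other targets to $1/n$. The observations at $s$ and at the decoys do not change, so the policy still visits the decoys first. Thus $\|t\|_p^p\ge(n/2)k^p$.

A route that starts with the cluster finishes it by time 2, and finishes the decoys by time $3k$. So $\mathrm{OPT}^p\le 2^pn+k(3k)^p\le2\cdot3^pn$. ∎

Distance information is needed as well. Suppose that the agent sees only the incident edges of a sparse graph. Hide the cluster behind a random leaf of a star with $k$ leaves. With probability at least $1/2$, any agent tries at least $k/2$ leaves before it enters the cluster, so even a stochastic agent has ratio $\Omega(k)$.

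## 5 Random Cone Ascent (RCA)

We now describe our main routine. It receives a set $W$ of targets and a penalty $\pi>0$, which is roughly the distance worth traveling for one target. It maintains the set $S$ of points visited in this run and a set $U$ of *live* targets. A target that leaves $U$ without being visited is *abandoned* for the rest of the run. Fix $A=700$ and $K=200$.

**Algorithm 1: Pick**

*Input:* candidates $Q\subseteq U$, each with a positive price.

1. Sort $Q$ as $z_1,z_2,\dots$ by nondecreasing price.
2. Find the least $k$ with $\mathrm{price}(z_k)\le k\pi$. If there is none, fail.
3. Remove the *group* $\{z_1,\dots,z_k\}$ from $U$.
4. Return $z_i$, where $i$ is uniform in $\{\lceil k/2\rceil,\dots,k\}$.

**Algorithm 2: RCA**

Set $S=\{s\}$ and $U=W$, and call Explore($s$). Each point is added to $S$ when it is visited. Explore($v$) repeats the following steps.

1. *Jump.* Call Pick on $\{z\in U: d(v,z)\le2d(z,S)\}$ with prices $d(v,z)$. If it fails, end this call of Explore. Otherwise it returns a *pivot* $b$. Set $\rho=d(b,S)/A$, and then move to $b$.
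2. *Ascent.* Call $f(z)=d(b,z)$ the *height* of $z$. From the current point $x$, call Pick on the cone
$$Q(x)=\{z\in U:\ f(z)<\rho,\ \ d(x,z)\le K(f(z)-f(x))\}$$
with prices $f(z)-f(x)$. If it returns a point, move there and repeat. If it fails, remove $Q(x)$ from $U$ and end the ascent.
3. *Return.* Walk back along the ascent, calling Explore at each of its points, including $b$. Then move to $v$.

RCA uses only distances from visited points, so it is local. It terminates because every successful Pick shrinks $U$.

**Theorem 3 (RCA Performance).** Let $C_0=6\cdot10^5$. Fix any $X\subseteq W$, and let $M=\mathrm{MST}(X)$ and $m=|W\setminus X|$. There is a random variable $Z\ge0$ with $\mathbb EZ\le2\pi m$ such that, at the end of every run,
$$\mathrm{length}+\pi\,|X\setminus S|\le C_0(M+Z).$$

*Proof.* Call the targets in $X$ *inliers* and the other targets in $W$ *outliers*. Let $b_1,\dots,b_J$ be the pivots in the order in which they are chosen. Let $\rho_j$ be their radii, $f_j=d(b_j,\cdot)$, and $R=\sum_j\rho_j$. Note that ascent $j$ ends before $b_{j+1}$ is chosen.

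Step 1 defines $Z$. Step 2 bounds the cost in terms of $R$ and $M$. Steps 3 and 4 bound $R$.

**Step 1.** Pick has two properties.

- **(P1)** If it returns $z$, then it removes every candidate cheaper than $z$, and it abandons at most $2\,\mathrm{price}(z)/\pi$ targets.
- **(P2)** If it fails, then for every $r>0$ at most $r/\pi$ candidates have price at most $r$.

Property (P2) and the first part of (P1) are immediate. For the second part, nothing is abandoned when $k=1$. When $k\ge2$, minimality gives $\mathrm{price}(z_i)>i\pi$ for $i<k$, and hence $\mathrm{price}(z_k)>(k-1)\pi$. So every possible output has price at least $k\pi/2$.

Let $Z$ be the sum of the prices of all outliers returned by Pick. Given the past, a call with group $G$ of size $k$ returns each member with probability at most $2/k$, at a price of at most $k\pi$. Its expected contribution to $Z$ is therefore at most $2\pi|G\setminus X|$. The groups are disjoint, so $\mathbb EZ\le2\pi m$.

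**Step 2.**

**Lemma 1.** $\mathrm{length}+\pi|X\setminus S|\le6002R+8M$.

*Proof.* Jump $j$ has length at most $2A\rho_j$. By the cone condition, ascent $j$ has length at most $K\rho_j$. Each is walked twice, so the total length is at most $3200R$.

Suppose that ascent $j$ ends at height $h$. By (P1) and (P2), the number of targets abandoned in jump $j$ and ascent $j$, multiplied by $\pi$, is at most
$$4A\rho_j+2h+(\rho_j-h)\le2802\rho_j.$$

It remains to count the inliers that are still live at the end. For such an inlier $z$, let $\delta_z=d(z,S)$ for the final set $S$, and let $v\in S$ attain this distance. Every live $z'$ within distance $\delta_z/3$ of $z$ satisfies
$$d(v,z')\le\tfrac43\delta_z\le2d(z',S).$$
Since $S$ only grows and $U$ only shrinks, $z'$ was a candidate in the failed Pick that ended Explore($v$). By (P2), there are at most $4\delta_z/(3\pi)$ such points $z'$.

Repeatedly select an unmarked live inlier $z$ with the largest $\delta_z$, and mark all live inliers within distance $\delta_z/3$ of it. Each selected $z$ is at distance at least $\delta_z/3$ from $s$ and from every other selected point. There is a closed tour through $s$ and the selected points of length at most $2M$. Hence $\sum\delta_z\le6M$ over the selected points, and at most $8M/\pi$ inliers are live. ∎

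**Step 3.** Consider an ascent $j$ whose pivot is an inlier. Let $x_0=b_j,x_1,\dots,x_l$ be its points, with heights $0=h_0<\dots<h_l$, and put $h_{l+1}=\rho_j$.

For each inlier $x_i$, let $i'$ be the index of the next inlier of the ascent, or $l+1$ if there is none. We call $(h_i,h_{i'})$ a *gap*, with *base* $x_i$ and *width* $\Delta=h_{i'}-h_i$. The gaps of the ascent are disjoint, and their widths sum to $\rho_j$.

The number $\sigma=h_{i'-1}-h_i$ is the total price of the outliers $x_{i+1},\dots,x_{i'-1}$. We call the gap *clean* if $\sigma\le\Delta/30$. An ascent whose pivot is an outlier has no gaps, and its radius is at most the price of its pivot. Therefore
$$R\le\sum_{\text{clean gaps}}\Delta+30Z.\tag{2}$$

The next lemma says that, near its base, the upper half of a clean gap contains no later pivot.

**Lemma 2.** Let $(h,h+\Delta)$ be a clean gap of ascent $j$ with base $x$, and let $k>j$. Then:

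(a) $d(b_k,x)\ge A\rho_k$.

(b) If $d(b_k,x)\le85\Delta$ and $f_j(b_k)<h+\Delta$, then $f_j(b_k)<h+\Delta/2$.

*Proof.* Part (a) holds because $x\in S$ when $b_k$ is chosen.

For (b), let $x'=x_{i'-1}$. It has height $h+\sigma$, and $d(x,x')\le K\sigma$. Every member of $Q(x')$ of height below $h+\Delta$ was removed from $U$ at $x'$, either by (P1) or because the ascent ended there. The point $b_k$ stayed live, so it was not in $Q(x')$. Its height is below $\rho_j$, so it violated the cone condition. Thus
$$f_j(b_k)<h+\sigma+\frac{K\sigma+85\Delta}{K}\le h+\Big(\frac1{15}+\frac{85}{200}\Big)\Delta<h+\frac\Delta2.\qquad\blacksquare$$

**Step 4.** We charge the clean gaps to a spanning tree of the inliers. A direct charge could use the same part of the tree at many scales. To avoid this, we process the ascents from last to first. After processing an ascent, we replace everything inside its ball by the ball itself.

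**Lemma 3.** $\sum_{\text{clean gaps}}\Delta\le\frac13(M+2R)+4M$.

*Proof.* Assume that there is a clean gap. Embed the metric isometrically in $\ell_\infty$ by $z\mapsto d(z,\cdot)$, and draw a minimum spanning tree of $X\cup\{s\}$ with straight segments. Subdivide its edges into *links* of length at most one eighth of the smallest gap width. Let $Y\supseteq X\cup\{s\}$ be the finite set of their endpoints. The functions $f_j$ are defined and 1-Lipschitz on the whole ambient space.

An *item* is one of the following subsets of $Y$:

- a link, viewed as a pair of points, with cost equal to its length;
- a ball $B_j=\{y\in Y:f_j(y)<\rho_j\}$, with cost $2\rho_j$.

Items are treated as distinct even if they coincide as sets. The cost of an item is at least its diameter.

Let $\mathcal H_J$ be the family of links. For $j=J,\dots,1$, let $\mathcal A_j$ consist of the items of $\mathcal H_j$ that are contained in $B_j$, and set
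$$\mathcal H_{j-1}=(\mathcal H_j\setminus\mathcal A_j)\cup\{B_j\}.$$
Every link is contained in some item of $\mathcal H_j$, so $\mathcal H_j$ is a connected hypergraph on $Y$. All its balls have indices greater than $j$.

Let $\mu_j$ be the total cost of $\mathcal A_j$, and let $\nu_j$ be the total cost of its links. Each item is removed at most once, so
$$\sum_j\mu_j\le M+2R,\qquad\sum_j\nu_j\le M.\tag{3}$$

Fix $j$ and write $f=f_j$. For real $\tau$, let $G_\tau$ be the graph on $\{y\in Y:f(y)>\tau\}$ in which two points are adjacent if they share an item of $\mathcal H_j$. We divide the clean gaps of ascent $j$ into three types. In each case the gap is $(h,h+\Delta)$ and its base is $x$. Recall that $h+\Delta\le\rho_j$.

*Peaks.* The gap is a peak if the component of $x$ in $G_{h-6\Delta}$ lies in $\{f<h+\Delta\}$.

Say that a peak is *active* at each level $\tau\in[h-6\Delta,h)$. At such a level, the component $D$ of $x$ in $G_\tau$ also lies in $\{f<h+\Delta\}$. It misses $s$, because $f(s)\ge A\rho_j$. By connectivity, some item $I\in\mathcal H_j$ meets both $D$ and $Y\setminus D$. All points of $I\setminus D$ have height at most $\tau$. It follows that $I\in\mathcal A_j$, that $\min_If\le\tau<\max_If$, and that $I$ meets no other component of $G_\tau$.

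Two peaks that are active at the same level have different components. Indeed, the base of the higher gap has height at least the top of the lower gap. So the number of peaks active at $\tau$ is at most the number of items $I\in\mathcal A_j$ with $\min_If\le\tau<\max_If$. Integrating over $\tau$ gives
$$\sum_{\text{peaks}}\Delta\le\mu_j/6.\tag{4}$$

For a gap that is not a peak, take a path $x=z_0,\dots,z_r$ in $G_{h-6\Delta}$ with $f(z_r)\ge h+\Delta$ and with $r$ minimal. Let $I_q\in\mathcal H_j$ be an item containing $z_{q-1}$ and $z_q$. By minimality, these items are distinct, and $I_1,\dots,I_{r-1}$ lie in $\{f<h+\Delta\}$. In particular, $I_1,\dots,I_{r-1}\in\mathcal A_j$.

*Detours.* The gap is a detour if $I_1,\dots,I_{r-1}$ have total cost at least $84\Delta$.

Each of these items has its maximum height in the interval $(h-6\Delta,h+\Delta)$, which has length $7\Delta$. So the length of this interval is at most $1/12$ of the total cost of the items of $\mathcal A_j$ whose maximum height lies in it.

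A finite family of intervals has a subfamily with the same union that covers every point at most twice. Apply this to the intervals of all detours. Their union has length at most $2\mu_j/12$, and it contains the detour gaps, which are disjoint. Thus
$$\sum_{\text{detours}}\Delta\le\mu_j/6.\tag{5}$$

*Crossings.* In the remaining case, $d(x,z_q)<84\Delta$ for all $q<r$. Take any $\tau\in(h+\frac58\Delta,\,h+\frac78\Delta)$, and choose $q$ with $f(z_{q-1})<\tau\le f(z_q)$.

Suppose that $I_q$ is a ball $B_k$, so that $k>j$. Lemma 2(a) gives
$$700\rho_k\le d(b_k,x)<\rho_k+84\Delta.$$
Hence $\rho_k<\Delta/8$ and $d(b_k,x)<85\Delta$. Both $z_{q-1}$ and $z_q$ are within $\rho_k$ of $b_k$, so $|f(b_k)-\tau|<\Delta/8$. This places $f(b_k)$ in $(h+\Delta/2,h+\Delta)$, contradicting Lemma 2(b).

So $I_q$ is a link. Both its ends have height below $\tau+\Delta/8<\rho_j$, so it belongs to $\mathcal A_j$. The height ranges of the links of $\mathcal A_j$ therefore cover a quarter of every crossing gap, and
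$$\sum_{\text{crossings}}\Delta\le4\nu_j.\tag{6}$$

Add (4), (5) and (6), sum over $j$, and apply (3). ∎

By (2) and Lemma 3, $R\le\frac23R+\frac{13}3M+30Z$. That is, $R\le13M+90Z$. Substituting this into Lemma 1 proves Theorem 3. ∎

**Corollary 1.** (a) RCA is $(2C_0+1)$-competitive for the prize-collecting objective, which is the tour length plus $\pi$ for each unvisited target.

(b) If $\pi\ge2\max_vd(s,v)$, then RCA is deterministic and visits all of $W$, with length at most $C_0\,\mathrm{MST}(W)$.

*Proof.* For (a), let $X$ be the set visited by an optimal solution.

In (b), all prices are at most $\pi$. So every group is a single point, and Pick fails only on the empty set. Hence nothing is abandoned. No target stays live, since it would have been a candidate at its nearest point in the final set $S$. Now take $X=W$. ∎

## 6 RCA with Doubling

To control arrival times, we run RCA repeatedly with growing budgets. Put $a=4C_0$.

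**Definition 4 (Attempt).** For $L,N'>0$, Attempt$(L,N')$ runs RCA from $s$ on the targets that have not yet been visited, with $\pi=aL/N'$. If the next move would bring the length of the run above $aL/2$, the agent stops and returns to $s$. The attempt *succeeds* if fewer than $N'$ targets remain unvisited.

An attempt takes time at most $aL$. For the analysis, fix an optimal route for the norm under consideration, and let $m(\tau)$ be the number of targets that it reaches after time $\tau$.

**Lemma 4.** Given any past, Attempt$(L,N')$ fails with probability at most $2a\,m(L)/N'$.

*Proof.* We may assume that $m(L)<N'/2$, since otherwise the bound exceeds 1. Let $X$ be the set of unvisited targets that the optimal route reaches by time $L$. Then $\mathrm{MST}(X)\le L$, and there are at most $m(L)$ outliers.

Apply Theorem 3 to the run without the stopping rule. If $Z\le L$, its length is at most $2C_0L=aL/2$, so the rule is never triggered. The run then misses at most $2C_0L/\pi=N'/2$ inliers, and the attempt succeeds. By Markov's inequality, $\Pr[Z>L]\le2\pi\,m(L)/L=2a\,m(L)/N'$. ∎

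**Algorithm 3: RCA with Doubling**

*Input:* a Lorentz norm $\|\cdot\|_{w,p}$. Set $\varepsilon=2^{-p-2}$.

For $i=0,1,\dots$, while the number $N$ of unvisited targets is positive:

1. Let $N'$ be the least positive integer with $\varphi(N')\ge\varepsilon\varphi(N)$.
2. Perform Attempt$(L_i,N')$.

For the traveling repairman problem, the rule is simply $N'=\lceil N/8\rceil$.

**Theorem 4 (RCA with Doubling Performance).** There is an absolute constant $C$ such that, for every instance and every Lorentz norm,
$$\mathbb E\|t\|_{w,p}\le\big(\mathbb E\|t\|_{w,p}^p\big)^{1/p}\le C\cdot\mathrm{OPT}.$$

*Proof.* The first inequality is Jensen's. Let $N_i$ be the number of unvisited targets after round $i$, and let $m_i=m(L_i)$. Put $N_{-1}=n$, and note that $m_{-1}=n$.

**Step 1.** We claim that, for $i\ge0$,
$$\mathbb E[\varphi(N_i)\mid\text{past}]\le2\varepsilon\,\varphi(N_{i-1})+2a\varepsilon^{-2}\varphi(m_i).\tag{7}$$
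This is trivial if $N_{i-1}=0$, so assume otherwise.

If $2am_i/N'\le\varepsilon$, the attempt fails with probability at most $\varepsilon$. On success, $\varphi(N_i)<\varepsilon\varphi(N_{i-1})$ by the minimality of $N'$. This gives (7).

In the other case, $N'<2am_i/\varepsilon$. Since $\varphi(k)$ is nondecreasing and $\varphi(k)/k$ is nonincreasing,
$$\varphi(N_i)\le\varphi(N_{i-1})\le\varphi(N')/\varepsilon\le2a\varepsilon^{-2}\varphi(m_i).$$

**Step 2.** Define
$$F=\sum_{i\ge-1}L_i^p\,\mathbb E\varphi(N_i),\qquad G=\sum_{i\ge-1}L_i^p\,\varphi(m_i).$$
Once $m_i=0$, every attempt succeeds and visits a new target. So the number of rounds is bounded, and $F$ is finite. Multiplying (7) by $L_i^p$ and summing gives $F\le F/2+2a\varepsilon^{-2}G$. Hence $F\le64a\,4^pG$.

Round $i$ ends by time $2aL_i=4aL_{i-1}$, and at most $N_{i-1}$ targets are unvisited during it. By (1), $\mathbb E\|t\|_{w,p}^p\le(4a)^pF$. On the other hand,
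$$L_i^p\varphi(m_i)\le2\int_{L_i/2}^{L_i}\varphi(m(\tau))\,d(\tau^p),$$
so $G\le2\,\mathrm{OPT}^p$. Altogether,
$$\mathbb E\|t\|_{w,p}^p\le128a\,(16a)^p\,\mathrm{OPT}^p,$$
and we may take $C=2048a^2$. ∎

## 7 Impossibility for Stochastic Policies

Theorem 4 does not extend to all symmetric norms. A norm can single out the one scale at which the policy was unlucky.

**Theorem 5 (Impossibility for General Norms).** For infinitely many $n$, there is a symmetric norm for which every stochastic local policy has ratio $\Omega(\log\log n/\log\log\log n)$, even if it knows the norm.

*Proof.* Fix an integer $r\ge4$, and let $q=(2r^2)^r$. For each *scale* $i=1,\dots,q$, let $d_i=r^{2i}$ and $n_i=r^{3(q-i+1)}$. Scale $i$ has one main cluster of $n_i$ targets and $r$ decoy clusters of $n_i/r^2$ targets each.

All targets of scale $i$ are at distance $d_i$ from $s$. Targets in the same cluster are at distance $1/n$. Targets in different clusters, of scales $i$ and $j$, are at distance $d_i+d_j$. Within each scale, assign the names uniformly at random. The norm is
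$$\|t\|=\max_i\frac{\mathrm{Top}_{n_i}(t)}{n_id_i}.$$

Consider the route that takes the scales in order and starts each with its main cluster. It finishes the main cluster of scale $i$ by time $2d_i$, and the decoys by time $3rd_i$. So the arrival times of scale $i$ sum to at most $5n_id_i$. The last $n_i$ targets of this route belong to scales $i$ and higher, and $n_id_i$ decreases by a factor $r$ per scale. Thus $\mathrm{OPT}\le7$.

By Yao's principle, it suffices to consider a deterministic policy. Its observations reveal only the scale of each target and the members of the clusters that it has entered. Given the past, each new cluster that it enters at scale $i$ is therefore drawn from the unentered ones with probability proportional to size. The orders in which it enters the clusters of the different scales can thus be generated independently.

At each scale, all $r$ decoys come first with probability at least $(2r^2)^{-r}=1/q$. So this happens at some scale $i$ with probability at least $1-1/e$. In that event, all $n_i$ targets of the main cluster wait at least $2rd_i$, and $\|t\|\ge2r$. Hence $\mathbb E\|t\|\ge r$. Finally, $\log\log n=\Theta(r\log r)$. ∎

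## 8 RCA with Search

We now match Theorem 5, up to its triple logarithm, with a policy that does not know the norm. For each budget, the policy searches for the smallest number of targets that it can leave behind.

**Algorithm 4: RCA with Search**

Set $\Lambda=\lceil\log\log(2n)\rceil+5$. Below, $N$ is the current number of unvisited targets, and the policy stops when $N=0$.

In round $i=0,1,\dots$:

1. For each power of two $D$ with $\Lambda\le D\le2^\Lambda$, in decreasing order, perform Attempt$(L_i,N/2^D)$ twice.
2. Perform Attempt$(L_i,N/2)$ a further $16\Lambda$ times.

**Theorem 6 (RCA with Search Performance).** RCA with Search has ratio $O(\log\log n)$ for every symmetric norm.

*Proof.* Fix the norm and an optimal route, with arrival times $t^*$. Define $m_i$ and $N_i$ as in Theorem 4.

**Step 1.** Call round $i$ *bad* if $N_i>16a\,m_i$. We claim that, given the past, this has probability at most
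$$\delta=5\cdot2^{-\Lambda}\le\frac1{4\log(2n)}.$$

If $m_i=0$, the first attempt visits all remaining targets. Otherwise, track the nonincreasing quantity $\eta=\log(N/(2am_i))$. By Lemma 4, Attempt$(L_i,N/2^D)$ fails with probability at most $2^{D-\eta}$. A success lowers $\eta$ by at least $D$.

Suppose that $\eta\le4D$ before the two attempts with parameter $D$. If $\eta>2D$ after them, then one of them failed while $\eta>2D$. This has probability at most $2\cdot2^{-D}$. Initially $\eta\le2^\Lambda$, and the last value of $D$ is below $2\Lambda$. By induction, $\eta<4\Lambda$ after the first part of the round, except with probability $4\cdot2^{-\Lambda}$.

In the second part, an attempt made while $\eta>3$ fails with probability at most $1/4$. To start below $4\Lambda$ and end above 3, at least $12\Lambda$ of the $16\Lambda$ attempts must fail while $\eta>3$. This has probability at most $2^{16\Lambda}4^{-12\Lambda}\le2^{-\Lambda}$. The claim follows.

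**Step 2.** For $1\le k\le n$, define
$$F_k=\sum_{i\ge-1}L_i\min(k,N_i),\qquad G_k=\sum_{i\ge-1}L_i\min(k,m_i),\qquad E_k=\sum_{i\text{ bad}}L_i\min(k,N_{i-1}).$$
Then $F_k\le16aG_k+E_k$, and Step 1 gives $\mathbb EE_k\le2\delta\,\mathbb EF_k$. These expectations are finite, so $\mathbb EE_k\le64a\delta\,G_k$.

Let $\Xi$ be the maximum of $F_k/G_k$ over the powers of two $k\le n$. There are at most $\log(2n)$ of them, so
$$\mathbb E\,\Xi\le16a+64a\delta\log(2n)\le32a.$$

Round $i$ has at most $18\Lambda$ attempts, so it lasts at most $36a\Lambda L_{i-1}$. By (1), $\mathrm{Top}_k(t)\le36a\Lambda F_k$ and $G_k\le2\,\mathrm{Top}_k(t^*)$. Rounding $k$ down to a power of two loses at most a factor 2. Hence
$$\mathrm{Top}_k(t)\le144\,a\Lambda\,\Xi\cdot\mathrm{Top}_k(t^*)\quad\text{for all }k.$$

The Ky Fan dominance principle (Fan, 1951) states that if $x,y\ge0$ and $\mathrm{Top}_k(x)\le\mathrm{Top}_k(y)$ for all $k$, then $\|x\|\le\|y\|$ for every symmetric norm. Thus $\|t\|\le144\,a\Lambda\,\Xi\cdot\mathrm{OPT}$. Taking expectations completes the proof. ∎

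## 9 Related work

**Online graph exploration** has mainly been studied for tour length. Nearest Neighbor has ratio $\Theta(\log n)$ (Rosenkrantz et al., 1977), as does the hierarchical depth-first search of Megow et al. (2012). Klimm (2026) and Baligács (2026) obtained sublogarithmic ratios shortly before the constant ratio of Baligács, Coester and Zbysiński (2026). Corollary 1(b) is a special case of the last result, and we do not claim it as new. Section 4 shows that no such result holds for latency in general graphs. Baligács, Hązła and Volk (2026) showed that randomization improves the constant for tour length on cycles. For latency on metrics, it improves the ratio from $\Theta(\sqrt n)$ to $\Theta(1)$.

**Latency with full information** has had constant approximations since Blum et al. (1994), from whom we take the concatenation of tours with doubling budgets. Prize-collecting subroutines were used for this problem by Chaudhuri et al. (2003) and Archer et al. (2008). Golovin et al. (2008) showed that one route is within a constant factor of the optimum for all symmetric norms. Theorem 5 shows that a local policy cannot match this.

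**Our techniques** have several antecedents. The model, the random jump, the ascent from a pivot and the hidden clique are due to Zahavy et al. (2020). Balancing a sampling probability against a cost is familiar from Meyerson (2001) and Gupta et al. (2003). Blum et al. (2007) analyze a path through its distance from a root, separating its monotone parts from the rest. The nested accounting in Lemma 3 is similar in spirit to the argument of Schul (2007) for the analyst's traveling salesman theorem.

## 10 Conclusions

Distances from visited points, together with randomness, suffice to solve the traveling repairman problem and its $\ell_p$ versions within a constant factor. Without either one, the ratio is polynomial for every fixed $p<\infty$.

Our constants are very large and have not been optimized. A factor of $\log\log\log n$ remains between Theorems 5 and 6. We also leave open whether one policy has a constant ratio for all $\ell_p$ norms at once, and whether approximate distances suffice.
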